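# On the robustness of Riemannian tangent space models in M/EEG: an asymptotic masking law for spatial filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Riemannian tangent space models have been observed to tolerate variable source patterns better than component-based methods. Consistency proofs that assume shared patterns cannot explain this. Here, we prove a separation in the standard generative model with Gaussian pattern noise, exact covariance matrices and squared loss. We consider all sums of functions of $k$-dimensional spatially filtered covariance matrices, with any number of filters. In the limit of widely fluctuating source powers and vanishing pattern noise, we determine their smallest risk exactly. The sources fall into layers according to their power, and these models recover the first $k$ layers only. The lower bound also holds at any fixed noise level. In that case, with $P$ independent log-uniform powers, no additive model of filtered variances asymptotically explains more than a fraction $3/(P+2)$ of the target variance. In contrast, for a small noise level $\alpha$ and enough training data, the best linear tangent space model has risk $O(\alpha^2)$, however widely the powers fluctuate. The same bound holds for the errors of the least squares patterns whose eigenvalues are separated.

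## I. Introduction

Two families of methods are commonly used to predict a target from the power of latent sources in magnetoencephalography and electroencephalography (M/EEG). Component-based methods, such as common spatial patterns (CSP) [1] and source power co-modulation (SPOC) [2], combine the log-variances of spatially filtered signals. Tangent space methods apply a linear model to the matrix logarithm of the whitened covariance matrix.

If all observations share one mixing matrix, both families can predict a log-linear target exactly [3], [4]. For this setting, Kobler et al. [5] showed that the transform of Haufe et al. [6], followed by an eigendecomposition, converts tangent space weights into source patterns. The families behave differently once every observation has its own mixing matrix. In simulations, the tangent space predictions [3], [4] and patterns [5] then degrade more slowly than those of SPOC. These experiments leave open whether more filters, better filters or other nonlinearities would close the gap.

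The closest theoretical results do not decide this question. Xu et al. [7] approximated tangent space models by spatial filters, assuming that the covariance matrices are nearly jointly diagonal. Maia et al. [8] bounded the overlap of a single filter matrix with mutually orthogonal, domain-specific subspaces. Oswald and Massart [9] showed that certain deep networks of semi-orthogonal filters collapse to shallow ones. Alignment methods [10] compensate for changes in the mixing matrix, but need many observations that share it.

In this work, we show that for widely fluctuating powers the gap cannot be closed by any additive model of filtered variances. Our main result is an exact asymptotic formula for the best risk of models that process $k$ components jointly. We then bound the errors of tangent space models and their patterns uniformly in the spread of the powers. Two ideas in the proofs are classical. Sums of ridge functions are annihilated by suitable differential operators [11], [12], and functionals can be graded by the number of samples needed to estimate them without bias [13].

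The next section introduces the generative model, the two model families and the notion of masking. Section III states and discusses the results. All proofs are in the appendix.

## II. Materials and Methods

### A. Generative model

We consider $P\ge2$ channels and $P$ uncorrelated latent sources, including noise sources. An observation is a pair $(C,y)$ with

$$C=AGEG^TA^T,\qquad G=I+\alpha Z,\qquad E=\mathrm{diag}(p_1,\dots,p_P), \tag{1}$$

$$p_j=e^{s\xi_j},\qquad y=b^T\xi+\varepsilon . \tag{2}$$

The columns $a_j$ of the invertible matrix $A$ are the population patterns, and $AG$ is the mixing matrix of the observation. The parameter $\alpha\in(0,1]$ is the *pattern noise level*, and $s\ge1$ is the *spread* of the log-powers. Throughout, $Z$, $\xi$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ are independent, and we assume the following.

- The $P^2$ entries of $Z$ are jointly Gaussian, with zero mean and a nonsingular covariance.
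- The vector $\xi$ has zero mean, covariance $\Sigma$ and finite fourth moments. Its density is positive and continuous on a product of open, possibly unbounded intervals, and zero elsewhere.

This covers the perturbation used in [3], [5], where independent Gaussian noise is added to the entries of $A$. Fixed nonzero mean log-powers can be absorbed into $A$ and $Z$. Only $s$, $\alpha$ and the number $N$ of independent training observations vary below.

The risk of a predictor $f$ on a new observation is

$$R(f)=\mathbb E\,(b^T\xi-f(C))^2 .$$

Patterns are compared with the distance $\mathrm{dist}(\hat a,a)=1-|\hat a^Ta|/(\|\hat a\|\|a\|)$ of [5]. Norms are Euclidean or Frobenius norms.

### B. Riemannian tangent space model and its patterns

The geometric mean $\bar C$ of the training matrices minimizes $\sum_i d^2(\cdot,C_i)$, where $d(X,C)=\|\log(X^{-1/2}CX^{-1/2})\|$. A linear tangent space model is

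$$f(C)=\mathrm{tr}(B\,V(C))+b_0,\qquad V(C)=\log(\bar C^{-1/2}C\bar C^{-1/2}), \tag{3}$$

with $B$ symmetric.

The method of [5] multiplies the fitted weights by the feature covariance, normalizes the result and maps it to a positive definite matrix $C_d$. The patterns are the eigenvectors of $C_d\bar C^{-1}$. We consider least squares fits. By the normal equations, the patterns are then the vectors $\bar C^{1/2}u$, where $u$ is an eigenvector of

$$\hat D=\frac1N\sum_{i=1}^N(y_i-\bar y)V(C_i). \tag{4}$$

The eigenvalues of $\hat D$ and $C_d\bar C^{-1}$ are in the same order.

### C. Component-based models

A *model of order $k$*, $1\le k\le P$, is a finite sum

$$f(C)=\sum_m\phi_m(W_m^TCW_m),\qquad W_m\in\mathbb R^{P\times k}, \tag{5}$$

of square integrable terms. The number of terms, the filters $W_m$ and the measurable functions $\phi_m$ are otherwise unrestricted.

Linear regression on the log-variances of channels, CSP or SPOC components, or the filters of [7] has order 1. A projection to $k$ principal components followed by any predictor has order $k$. So does an SPDNet [14] whose first layer has output dimension $k$, and any linear ensemble of such models.

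Let $R_k(s,\alpha)$ be the infimum of the risk over all models of order $k$. It allows full knowledge of the generative model, so it bounds the performance of every training procedure.

### D. Masking

Pattern noise leaks a fraction of order $\alpha^2$ of each source's power into every filter. It is therefore natural to compare $p_j$ with $\alpha^2p_i$, or equivalently $\xi_i-\xi_j$ with $2\log(1/\alpha)/s$. We study sequences of parameters with

$$s\to\infty,\qquad \frac{2\log(1/\alpha)}{s}\to\theta\in[0,\infty]. \tag{6}$$

A fixed noise level corresponds to $\theta=0$.

We say that source $i$ *masks* source $j$ if $\xi_i-\xi_j>\theta$. The first *layer* $L_1$ consists of the sources that are not masked. The layer $L_r$ consists of those that are not masked once $L_1,\dots,L_{r-1}$ have been removed. Thus, if $\tau_r$ is the largest remaining $\xi_j$, then $L_r$ contains the remaining sources with $\xi_j\ge\tau_r-\theta$.

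A source is *hidden* at order $k$ if it is not in the first $k$ layers. Equivalently, it is the last of a chain of $k+1$ sources, each of which masks the next. Let $\xi^{[k]}$ be $\xi$ with its hidden entries replaced by $-\infty$, and put

$$\mu_k(\theta)=\mathbb E\,\mathrm{Var}\big(b^T\xi\mid\xi^{[k]}\big). \tag{7}$$

This is the risk of an oracle that knows the identities and powers of the sources in the first $k$ layers.

## III. Results and Discussion

Our main result is that the best model of order $k$ performs like this oracle.

**Theorem 1 (masking law).** *Along every sequence satisfying (6),*

$$\liminf R_k(s,\alpha)\ge\mu_k(\theta).$$

*If also $\alpha\to0$, which is automatic for $\theta>0$, then*

$$\lim R_k(s,\alpha)=\mu_k(\theta).$$

Each additional order thus reveals one more layer, spanning up to $20\log_{10}(1/\alpha)$ dB, however many sources that layer contains. In particular, order 2 suffices to see past a first layer of many sources, although two filters cannot cancel them all. Adding terms of the same order reveals nothing further.

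If $b\neq0$ and $k<P$, then $\mu_k(0)>0$, because every ordering of the sources has positive probability. Hence $R_k$ can tend to zero with growing spread only if $\alpha$ is exponentially small in $s$. For log-uniform powers, the threshold and the loss are explicit.

**Corollary 2.** *Let the $\xi_j$ be independent and uniform on $(-\frac12,\frac12)$, and let $b\ne0$. Then $\mu_k(\theta)=0$ if and only if $k\ge\min(P,1/\theta)$. Moreover,*

$$\frac{\mu_k(0)}{\mathrm{Var}(b^T\xi)}=\frac{(P-k)(P-k+1)(P-k+2)}{P(P+1)(P+2)} .$$

At any fixed noise level, the asymptotic $R^2$ score of order 1 models is then at most $3/(P+2)$. For 32 channels, this is below 0.09.

One might instead feed many log-variances into a joint nonlinear predictor. This does not help unless the predictor is exponentially wide or exponentially sensitive.

**Proposition 3.** *Assume (6). Let $f_s(C)=\Phi(\log w_1^TCw_1,\dots,\log w_M^TCw_M)$, where $M$, $\Phi$ and the nonzero filters may depend on $s$. If $M$ and the Lipschitz constant of $\Phi$ are at most $e^{o(s)}$, then $\liminf R(f_s)\ge\mu_1(\theta)$.*

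Some restriction is necessary here, since $P(P+1)/2$ variances determine $C$.

Linear tangent space models do not suffer from masking, and neither do their patterns.

**Theorem 4 (robustness at every spread).** *There are constants $\alpha_0,c>0$, independent of $s$, $\alpha$ and $N$, such that the following holds for all $\alpha\le\alpha_0$ and $s\ge1$. Put $\delta_N=\alpha^{-2}N^{-1/2}$.*

*(a) With probability at least $1-c\delta_N$ over the training data, some model (3) at the sample geometric mean satisfies*

$$R(f)\le c\,(\alpha^4+\alpha^2/s^2).$$

*(b) Suppose that $(\Sigma b)_j$ differs from the other entries of $\Sigma b$. Let $\hat a_j$ be the least squares pattern whose eigenvalue has the same rank as $(\Sigma b)_j$ has among these entries. Then*

$$\mathbb E\,\mathrm{dist}(\hat a_j,a_j)\le c\,(\alpha^2+\delta_N).$$

For a small fixed $\alpha$ and a growing spread, the tangent space risk is thus $O(\alpha^4)$. Every order $k<P$ retains a risk of at least $\mu_k(0)$, which does not depend on $\alpha$. The reason is that leakage into a filtered variance grows with the power ratios, whereas leakage into the matrix logarithm grows only with their logarithms.

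The SPOC patterns are the eigenvectors of $\big(\sum_i(y_i-\bar y)C_i\big)\big(\sum_iC_i\big)^{-1}$. They have no such uniform guarantee.

**Proposition 5.** *Let the $\xi_j$ be independent and identically distributed, let $b=(1,0,\dots,0)^T$, and fix $\alpha$ and $N\ge P$. With the minimum on the left taken over all $P$ SPOC patterns,*

$$\liminf_{s\to\infty}\mathbb E\min_{\hat a}\mathrm{dist}(\hat a,a_1)\ \ge\ \pi_N\min_{l\ne1}\mathrm{dist}(a_l,a_1)-c\alpha .$$

*Here $c$ is independent of $\alpha$ and $N$, and $\pi_N\to(1-1/P)^P\ge1/4$ as $N\to\infty$.*

For small $\alpha$, a large fixed $N$ and a large spread, SPOC therefore misses the encoding source with substantial probability, while the method of [5] recovers it.

Finally, a qualitative separation holds without any limit. It shows that the approximation in [7] cannot be made exact under pattern noise by adding filters.

**Proposition 6.** *For every $s$, $\alpha$ and reference matrix $\bar C$, no model (3) with $B\neq0$ is an $L^2$ limit of models of order $P-1$.*

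These results have limitations. They concern squared loss, one frequency band and exact covariance matrices. Theorem 1 keeps $P$ fixed and does not quantify the gap at the spreads found in recordings. Its attaining models can have very large coefficients and are not meant for practical use. The constants in Theorem 4 depend on the remaining model parameters, and its bounds are informative only for $N\gg\alpha^{-4}$. Part (a) concerns the best linear model at the estimated mean and does not include the estimation error of the weights.

## IV. Conclusion

We determined the smallest asymptotic risk of component-based models under vanishing Gaussian pattern noise and widely fluctuating source powers. It is governed by the number of components that are processed jointly, each of which reveals one layer of sources. For small pattern noise and enough data, linear tangent space models and their separated patterns remain accurate at every spread. In this regime, the robustness reported in [3]–[5] is a provable advantage over every additive model of filtered variances.

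## Appendix

We write $e_j$ for the standard basis vectors, $g_j=Ge_j$, and $p_U=\prod_{j\in U}p_j$. Positive constants $c$ may change from line to line. In parts A–C we take $A=I$, since $A$ can be absorbed into the filters.

### A. Proof of the lower bound in Theorem 1

We may assume $n:=k+1\le P$ and $\theta<\infty$, since otherwise $\mu_k(\theta)=0$. We may also assume that the $\phi_m$ are smooth, because smooth compactly supported functions are dense in $L^2$ of any Borel probability measure on a Euclidean space.

*Step 1: a differential equation.* On symmetric $n\times n$ matrices $Y$, let

$$\mathcal D=\det\Big(\tfrac{1+\delta_{il}}2\,\tfrac{\partial}{\partial Y_{il}}\Big)_{i,l\le n},$$

so that $\mathcal De^{\mathrm{tr}(SY)}=\det(S)\,e^{\mathrm{tr}(SY)}$ for symmetric $S$.

This operator annihilates every smooth function $\phi(W^TYW+Y_0)$ with $W\in\mathbb R^{n\times k}$. Indeed, by the chain rule it acts on $\phi$ as a constant coefficient operator with symbol $S'\mapsto\det(WS'W^T)$, and this symbol is zero. Hence, for $f$ of order $k$ and every $P\times P$ matrix $M$, it annihilates $Y\mapsto f(M(Y\oplus I)M^T)$.

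*Step 2: triangular coordinates.* Let $Q(t)=\prod_{n\ge i\ge l\ge1}\exp(t_{il}e_ie_l^T)$, in a fixed order with the diagonal factors last. By the Cholesky decomposition, $Y=Q(t)Q(t)^T$ defines coordinates near $I$. In these coordinates, $\mathcal D$ at $I$ equals $\sum_{1\le|\beta|\le n}c_\beta\partial_t^\beta$, with constants that depend only on $n$.

Put $\tilde f(M)=f(MM^T)$, and define vector fields by $X_{il}\tilde f(M)=\frac{d}{dt}\tilde f(M\exp(te_ie_l^T))|_{t=0}$. Step 1 gives

$$\sum_{1\le|\beta|\le n}c_\beta X^\beta\tilde f=0, \tag{A.1}$$

where the products are ordered as in $Q$.

The coefficient $c_{ii}$ of the first order term $X_{ii}$ is the value of $\mathcal Dt_{ii}$ at $I$. We have $2t_{ii}=\log\Delta_i-\log\Delta_{i-1}$, where $\Delta_i$ is the $i$th leading principal minor of $Y$. For $i<n$, the minor $\Delta_i$ does not depend on the last row, so $\mathcal D\log\Delta_i=0$. The symmetric Cayley identity [15] states that

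$$\mathcal D(\det Y)^z=z(z+\tfrac12)\cdots(z+\tfrac{n-1}2)(\det Y)^{z-1}.$$

Differentiating at $z=0$, we obtain

$$c_{ii}=0\quad(i<n),\qquad c_{nn}=k!/2^{k+1}>0. \tag{A.2}$$

*Step 3: the limit.* Substitute $M=GE^{1/2}$, and regard $F=f(C)$ as a function of $(\xi,Z)$. The field $X_{ii}$ rescales column $i$ of $M$. For $i>l$, the field $X_{il}$ adds a multiple of column $i$ to column $l$. In the variables $(\xi,Z)$ they therefore act as

$$X_{ii}=\frac2s\frac{\partial}{\partial\xi_i},\qquad X_{il}=\frac{e^{-s(\xi_l-\xi_i)/2}}{\alpha}\sum_{m=1}^PG_{mi}\frac{\partial}{\partial Z_{ml}}\quad(i>l).$$

Let $\Omega$ be the open set of pairs $(\xi,Z)$ at which the density is positive and $\xi_l-\xi_{l+1}>\theta$ for all $l<n$. By (6), the coefficients of $X_{il}$ for $i>l$, and each of their derivatives, decay exponentially in $s$ on compact subsets of $\Omega$. Products of two or more diagonal fields carry a factor $O(s^{-2})$. Multiplying (A.1) by $s$ and using (A.2) gives

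$$2c_{nn}\frac{\partial F}{\partial\xi_n}+\mathcal E_sF=0. \tag{A.3}$$

Here $\mathcal E_s$ is a differential operator of order at most $n$ that does not depend on $f$. Its coefficients tend to zero with all derivatives, locally uniformly on $\Omega$.

Choose models whose risks tend to $\liminf R_k$ along a subsequence. The functions $F_s$ are bounded in $L^2$ of the law of $(\xi,Z)$, which does not depend on $s$. A further subsequence converges weakly to some $F_\infty$, and

$$\liminf R_k\ge\mathbb E(b^T\xi-F_\infty)^2 .$$

The density is bounded below on compact subsets of $\Omega$. So, for $\psi\in C_c^\infty(\Omega)$, the Lebesgue integral $\int F_s\,\mathcal E_s^*\psi$ tends to zero, where $\mathcal E_s^*$ is the formal adjoint. By (A.3), $\partial F_\infty/\partial\xi_n=0$ on $\Omega$ in the sense of distributions.

The same argument applies to every ordered choice of $n$ sources. Thus $\partial F_\infty/\partial\xi_j=0$ on the whole open set where source $j$ is hidden.

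*Step 4: conclusion.* Fix a proper subset $S$ of the sources. Up to a null set, the region in which the first $k$ layers have union $S$ is

$$\{\xi_S\in O,\quad \xi_j<\tau_k(\xi_S)-\theta\ \text{ for all }j\notin S\}.$$

Here $O$ is the open set of vectors $\xi_S$ that have exactly $k$ layers and no two entries differing by $\theta$. The function $\tau_k$ is continuous on $O$.

Within the domain of the density, the sections of this region at fixed $\xi_S$ are products of intervals. The derivatives of $F_\infty$ along these sections vanish, so on this region $F_\infty$ is almost everywhere a function of $(\xi_S,Z)$. Altogether, $F_\infty$ is a function of $(\xi^{[k]},Z)$. Since $Z$ is independent of $\xi$, its risk is at least $\mu_k(\theta)$. ∎

### B. Proof of the upper bound in Theorem 1

*Step 1: functions of $k$ samples.* Given $C$, let $x^1,\dots,x^k$ be independent $\mathcal N(0,C)$ vectors. For every bounded measurable $F$, the function

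$$f_F(C)=\mathbb E[F(x^1,\dots,x^k)\mid C]$$

is an $L^2$ limit of models of order $k$. To see this, let $h(C)\in L^2$ be orthogonal to all these models. Then $\mathbb E[h(C)e^{-\mathrm{tr}(W^TCW)/2}]=0$ for all $W\in\mathbb R^{P\times k}$. This is the Fourier transform of the finite signed measure $\mathbb E[h(C)\,\mathcal N(0,C)^{\otimes k}]$. The measure therefore vanishes, and $h$ is orthogonal to $f_F$.

The oracle $\mathbb E[b^T\xi\mid\xi^{[k]}]$ is an $L^2$ limit of linear combinations of functions

$$g(\xi)=\chi(\xi_S)\,\mathbf 1\{L_1=S_1,\dots,L_n=S_n\}.$$

Here $n\le k$, the sets $S_r$ are nonempty and disjoint with union $S$, and $\chi$ is continuous with compact support. It suffices to approximate each such $g$ by functions $f_F$ as $s\to\infty$.

*Step 2: the cases $\theta=\infty$ and $\theta=0$.* Write $x^r=GE^{1/2}\eta^r$ with standard normal vectors $\eta^r$. If $\theta=\infty$, then $\frac2s\log|x_j^1|\to\xi_j$ almost surely for all $j$.

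If $\theta=0$, the layers are almost surely single sources. Since $G\to I$, the exterior product

$$e^{-s(\tau_1+\dots+\tau_r)/2}\,x^1\wedge\dots\wedge x^r$$

converges almost surely to a nonzero multiple of the basis vector indexed by the $r$ strongest sources. The position and size of the largest coordinate of $x^1\wedge\dots\wedge x^r$, for $r\le k$, thus give consistent estimates of the first $k$ layers and their entries $\xi_j$.

In both cases, we let $F$ be $g$ evaluated at the estimates. Bounded convergence gives $f_F\to g$ in $L^2$.

*Step 3: the construction for $0<\theta<\infty$.* We force sample $r$ to nearly vanish on the earlier layers, which exposes layer $r$. The earlier samples compensate for the small probability of this event.

Fix $0<\delta<\theta$. Put $\rho=e^{-s^2}$, $U_r=S_1\cup\dots\cup S_{r-1}$ and $z_j^r=\frac2s\log|x_j^r|$. Define $z\in\mathbb R^S$ by $z_j=z_j^r$ for $j\in S_r$. Let $J$ be the indicator of the event that

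$$S_r=\{j:\ z_j^r>\max_l z_l^r-\theta+\delta\}\quad\text{for all }r\le n. \tag{A.4}$$

With $\nu=\prod_r(\mathbb E|\zeta|^{n-r})^{|S_r|}$ for a standard normal $\zeta$, set

$$F=\frac{\chi(z)J}{\nu}\prod_{r=1}^n\Big[\prod_{j\in S_r}|x_j^r|^{n-r}\prod_{j\in U_r}\rho^{-1}e^{-(x_j^r)^2/(2\rho^2)}\Big].$$

Since $\chi$ has compact support, $|F|\le e^{O(s^2)}$.

Let $\Pi_U$ be the coordinate projection onto $U$. The factors indexed by $U=U_r$ turn $\mathcal N(0,C)$ into

$$\det(\rho^2I+C_{UU})^{-1/2}\ \mathcal N\big(0,(C^{-1}+\rho^{-2}\Pi_U)^{-1}\big).$$

Write $\tilde{\mathbb E}$ for the expectation under these new Gaussian laws, under which the samples remain independent. Each $j\in S_r$ lies in exactly $n-r$ of the sets $U_1,\dots,U_n$. Hence

$$f_F=\frac1\nu\,\tilde{\mathbb E}[\chi(z)Jw],\qquad w=\prod_{r=1}^n\Big(\frac{p_{U_r}}{\det(\rho^2I+C_{U_rU_r})}\Big)^{1/2}\prod_{j\in S_r}\Big|\frac{x_j^r}{\sqrt{p_j}}\Big|^{n-r}. \tag{A.5}$$

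*Step 4: a uniform bound.* For large $s$, the event $\|Z\|>e^{\delta s/4}$ has probability at most $\exp(-ce^{\delta s/2})$. Its contribution to $\mathbb E(f_F-g)^2$ therefore tends to zero.

Outside this event, $\|G^{\pm1}-I\|\le e^{-s(\theta/2-\delta/4+o(1))}$. If $J=1$ and $j\in S_r$, then (A.4) gives $\|x^r\|\le\sqrt P\,e^{s(\theta-\delta)/2}|x_j^r|$. For large $s$ it follows that

$$|x_j^r|\le2|(G^{-1}x^r)_j| .$$

The new covariance of $x^r$ is at most $C$, so $(G^{-1}x^r)_j$ is a centered Gaussian variable with variance at most $p_j$. Moreover, $C_{UU}\succeq G_{UU}E_{UU}G_{UU}^T$ gives $\det C_{UU}\ge p_U/2$ for every $U$. Thus, for large $s$, all $\xi$ and $\|Z\|\le e^{\delta s/4}$,

$$\tilde{\mathbb E}(Jw)^2\le c, \tag{A.6}$$

where $c$ does not depend on $\delta$.

*Step 5: the pointwise limit.* Fix $(\xi,Z)$ such that no difference $\xi_i-\xi_j$ lies in $[\theta-\delta,\theta]$. Suppose that $S_1,\dots,S_{r-1}$ are the true first layers. Put $U=U_r$, $x=x^r$, $\hat x=G^{-1}x$ and $\eta=E^{-1/2}\hat x$.

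Under the new law, $\eta$ has covariance $(I+\rho^{-2}Y^TY)^{-1}$, where $Y$ consists of the rows of $GE^{1/2}$ indexed by $U$. The nonzero singular values of $Y$ are at least $e^{-O(s)}$, which is much larger than $\rho$. The sources in $U$ are the strongest, so $E_{UU}^{-1/2}G_{UU}^{-1}Y\to[I,0]$ when $U$ is listed first. Hence the covariance of $\eta$ tends to $I-\Pi_U$.

We also have $x_U=O_{\mathbb P}(\rho)$, $\hat x_{U^c}=O_{\mathbb P}(e^{s\tau_r/2})$ and $\hat x_U=G_{UU}^{-1}(x_U-G_{UU^c}\hat x_{U^c})$. Consequently,

$$x_j=\sqrt{p_j}\,\eta_j+O_{\mathbb P}(\alpha e^{s\tau_r/2})\qquad(j\notin U).$$

The variables $x_j/\sqrt{p_j}$, $j\in L_r$, therefore converge in law to independent standard normal variables, and $z_j^r\to\xi_j$ in probability for these $j$. All other coordinates satisfy $z_j^r\le\tau_r-\theta+o_{\mathbb P}(1)$. So the right side of (A.4) equals $L_r$ with probability tending to one.

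If some $S_r$ differs from $L_r$, we apply this to the first such $r$. Then $J\to0$ in probability, and (A.6) gives $f_F\to0=g(\xi)$.

Otherwise, $J\to1$ and $z\to\xi_S$ in probability. The determinant ratios in (A.5) tend to 1 by the Cauchy–Binet formula. The uniform integrability provided by (A.6) and the choice of $\nu$ give $f_F\to\chi(\xi_S)=g(\xi)$.

By Step 4 and bounded convergence, $\limsup\mathbb E(f_F-g)^2$ is at most a constant times the probability that some $\xi_i-\xi_j$ lies in $[\theta-\delta,\theta]$. This probability tends to zero with $\delta$. ∎

### C. Proofs of Corollary 2 and Proposition 3

*Corollary 2.* Given $\xi^{[k]}$, the hidden entries are independent and uniform on $(-\frac12,\tau_k-\theta)$. A given source is hidden with positive probability exactly when a chain of $k+1$ sources fits into the unit interval. This means $k<P$ and $k\theta<1$, which proves the first claim.

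For $\theta=0$, each source is hidden with probability $(P-k)/P$, independently of $\tau_k$. Its conditional variance is then $(\tau_k+\frac12)^2/12$. The variable $\tau_k+\frac12$ has the law $\mathrm{Beta}(P-k+1,k)$, with second moment $\frac{(P-k+1)(P-k+2)}{(P+1)(P+2)}$. The formula follows. ∎

*Proposition 3.* We may assume $\theta<\infty$ and $\|w_m\|=1$. The matrix $C^\circ=\sum_{j\in L_1}p_jg_jg_j^T$ is a function of $(\xi^{[1]},Z)$. Fix $\xi$, let $i$ be the strongest source, and choose $\gamma>0$ with $\xi_j\le\xi_i-\theta-\gamma$ for all $j\notin L_1$.

Each $w_m^Tg_i$ is Gaussian with standard deviation at least $c\alpha$. Outside an event of probability $O(Me^{-\gamma s/4})=o(1)$, we thus have $|w_m^Tg_i|\ge\alpha e^{-\gamma s/4}$ for all $m$. In that case,

$$0\le\log\frac{w_m^TCw_m}{w_m^TC^\circ w_m}\le\|G\|^2e^{-\gamma s/2+o(s)} .$$

Hence $f_s(C)-f_s(C^\circ)\to0$ in probability.

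Consider a subsequence with bounded risk. Clipping $f_s(C)$ to $[-K,K]$ changes it by $O(1/K)$ in $L^1$, and the clipped versions of $f_s(C)$ and $f_s(C^\circ)$ differ by $o(1)$ in $L^1$. Every weak $L^2$ limit of $f_s(C)$ is therefore a function of $(\xi^{[1]},Z)$, and has risk at least $\mu_1(\theta)$. Weak lower semicontinuity of the risk proves the claim. ∎

### D. Proof of Theorem 4

*Step 1: perturbation of the logarithm.* Let $D=\mathrm{diag}(\ell)$ be any real diagonal matrix. Put $\lambda(G)=\|\log G^TG\|$ and $\Lambda(G)=\log(Ge^DG^T)$. We claim that every invertible real matrix $G=I+M$ satisfies

$$\|\Lambda(G)-D-\mathcal L(M)\|\le c(1+\|\ell\|+\lambda(G))\|M\|^2,\qquad\|\mathcal L(M)\|\le c(1+\|\ell\|)\|M\|, \tag{A.7}$$

where $\mathcal L$ is the derivative of $\Lambda$ at $I$ and $c$ depends only on $P$.

The integral representation of the logarithm gives

$$\Lambda(G)=\int_0^\infty\Big(K_u-\frac{I}{1+u}\Big)\frac{du}u,\qquad K_u=G(G^TG+ue^{-D})^{-1}G^T .$$

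Allow $M$ to be complex with $\|M\|\le1/4$, keeping the ordinary transpose. The Hermitian part of $G^TG+ue^{-D}$ is then at least $(7/16+ue^{-\|\ell\|})I$. Together with $I-K_u=uG^{-T}e^{-D}G^{-1}K_u$, this gives

$$\|K_u\|\le c\min(1,e^{\|\ell\|}/u),\qquad\|I-K_u\|\le cue^{\|\ell\|}.$$

Splitting the integral at $u=e^{\pm\|\ell\|}$ shows that $\Lambda$ extends holomorphically to this ball and is bounded there by $c(1+\|\ell\|)$. Cauchy's estimates prove (A.7) for $\|M\|\le1/8$. For larger real $M$, it follows from the triangle inequality $\|\Lambda(G)\|\le\|\ell\|+\lambda(G)$ for the metric $d$.

The divided difference formula for the derivative of a matrix function [16] gives

$$\mathcal L(M)_{jl}=\frac{\ell_j-\ell_l}{e^{\ell_j}-e^{\ell_l}}\,(M_{jl}e^{\ell_l}+M_{lj}e^{\ell_j}).$$

In particular, $\mathcal L(M)_{jj}=2M_{jj}$. For symmetric $M$, we have $\mathcal L(M)_{jl}=2(1+h(\ell_j-\ell_l))M_{jl}$, where $h(x)=\frac x2\coth\frac x2-1$. The function $h$ is even and convex, vanishes at zero and is positive elsewhere.

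*Step 2: the effect of curvature.* For symmetric $H$, put

$$\Gamma_D(H)=\|\Lambda(e^{H/2})\|^2-\|D+H\|^2 .$$

This is nonnegative by the exponential metric increasing property $d(e^{-H},e^D)\ge\|D+H\|$ [16, Ch. 6]. We have $\frac{d}{dt}\|\Lambda(e^{tH/2})\|^2=2\,\mathrm{tr}(H\Lambda(e^{tH/2}))$. Inserting (A.7) and integrating over $[0,1]$ yields

$$\Gamma_D(H)=\sum_{j\ne l}h(\ell_j-\ell_l)H_{jl}^2+O\big((1+\|\ell\|)\|H\|^3\big)\qquad(\|H\|\le1). \tag{A.8}$$

The triangle inequality gives $\Gamma_D(H)\le4\|\ell\|\|H\|$. Together with (A.8), this shows that $\Gamma_D(H)\le c(1+\|\ell\|)\|H\|^2$ for all $H$.

From now on $G=I+\alpha Z$ and $D=s\,\mathrm{diag}(\xi)$. We will use the moment bounds

$$\mathbb E\lambda(G)^q\le c_q\alpha^q\qquad(q\ge1). \tag{A.9}$$

To prove them, note that $\lambda(G)\le c\alpha\|Z\|$ if $\alpha\|Z\|\le1/2$. The complementary event has probability $O(e^{-c/\alpha^2})$. Conditionally on the other columns, a column of $G$ lies within distance $t$ of their span with probability $O(t/\alpha)$. The reciprocals of these distances are the row norms of $G^{-1}$, so $\mathbb E\lambda(G)^{2q}=O(\log^{2q}(2/\alpha))$. The Cauchy–Schwarz inequality on the complementary event gives (A.9).

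*Step 3: location of the geometric mean.* Let $C'=GEG^T$. By affine invariance, $\bar C=\gamma A\hat XA^T$ with $\gamma>0$, where $\hat X$ minimizes $\sum_id^2(X,C_i')$ subject to $\det X=1$. The scalar separates because, for such $X$, the difference $d^2(\gamma X,C')-d^2(X,C')$ does not depend on $X$.

Parametrize these matrices by $X=(Y^TY)^{-1}$ and $Y=(I+S)e^{-T}$, where $S$ is strictly lower triangular and $T$ is diagonal with zero trace. Then

$$YC'Y^T=\tilde Ge^{D-2T}\tilde G^T,\qquad\tilde G=(I+S)(I+\alpha e^{-T}Ze^T).$$

Let $H=\log\tilde G^T\tilde G$ and $\Psi(X)=\mathbb E\,d^2(X,C')-\mathbb E\|D\|^2$. The matrix $D$ has zero mean and is independent of $H$. The polar decomposition of $\tilde G$ therefore gives

$$\Psi(X)=\mathbb E\|H-2T\|^2+\mathbb E\,\Gamma_{D-2T}(H).$$

By Step 2, $\Psi(I)\le c_1s\alpha^2$.

Consider the compact neighborhood $\mathcal K=\{\|T\|\le K,\ \|S\|\le K\alpha\}$ of $I$, with $\alpha$ small in terms of $K$. We bound $\Psi$ from below on $\mathcal K$ by keeping only the contribution of $\|Z\|\le1$ to its second term. On this event,

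$$H_{jl}=S_{jl}+S_{lj}+\alpha\big(e^{T_{ll}-T_{jj}}Z_{jl}+e^{T_{jj}-T_{ll}}Z_{lj}\big)+O_K(\alpha^2).$$

The restricted law of $Z$ is symmetric and has a nonsingular covariance. Hence, for $j\neq l$,

$$\mathbb E[H_{jl}^2;\|Z\|\le1]\ge c\big((S_{jl}+S_{lj})^2+\alpha^2e^{2|T_{jj}-T_{ll}|}\big)-O_K(\alpha^3).$$

The variable $\zeta=\xi_j-\xi_l$ has zero mean, so $\mathbb E|s\zeta-u|\ge\frac s2\mathbb E|\zeta|$ for every real $u$. Convexity and $s\ge1$ give

$$\mathbb E\,h(s\zeta-u)\ge s\,h(\tfrac12\mathbb E|\zeta|)\ge cs .$$

Since $\mathrm{tr}\,T=0$, we also have $\sum_{j\ne l}e^{2|T_{jj}-T_{ll}|}\ge\|T\|^2$. Inserting these bounds into (A.8), we obtain

$$\Psi(X)\ge c_2s(\|S\|^2+\alpha^2\|T\|^2)-O_K(s\alpha^3),$$

where $c_1$ and $c_2$ do not depend on $K$. Fix $K$ with $c_2K^2\ge c_1+2$, and then take $\alpha_0$ small. On the boundary of $\mathcal K$ we get $\Psi(X)\ge\Psi(I)+s\alpha^2$.

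We transfer this to the sample with a standard bound [17, Ex. 19.7 and Cor. 19.35]. Suppose that a family of functions contains zero and is Lipschitz in a bounded finite-dimensional parameter, with a random Lipschitz constant $L$. Then the expected largest deviation of its sample means from their expectations is $O(\sqrt{\mathbb EL^2/N})$.

For the family $d^2(X,C')-d^2(I,C')$ with $\|S\|,\|T\|\le K$, we can take $L=c(1+d(I,C'))$, so that $\mathbb EL^2\le cs^2$. By Markov's inequality, the deviations are below $s\alpha^2$ with probability at least $1-c\delta_N$. The sample objective is then larger on the boundary of $\mathcal K$ than at $I$. It is convex along geodesics [16], and geodesics between matrices of determinant one keep that determinant. Therefore $\hat X\in\mathcal K$.

*Step 4: prediction.* Work on the event $\hat X\in\mathcal K$, and let $S$, $T$ and $Y$ belong to $\hat X$. The matrix $U=\sqrt\gamma\,\bar C^{-1/2}AY^{-1}$ is orthogonal. We have $\|\tilde G-I\|\le c\alpha(1+\|Z\|)$ and $\lambda(\tilde G)\le c+\lambda(G)$. For every observation, (A.7) now gives

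$$U^TV(C)U=s\,\mathrm{diag}(\xi)-2T-(\log\gamma)I+\Delta,\qquad\|\Delta\|\le s\alpha\Theta,\qquad|\Delta_{jj}|\le(\alpha+s\alpha^2)\Theta. \tag{A.10}$$

Here $\Theta=c(1+\|\xi\|+\lambda(G))(1+\|Z\|)^2$ does not depend on $\hat X$. By (A.9), its fourth moment is bounded.

Choose $B=U\mathrm{diag}(b)U^T/s$, and choose $b_0$ to cancel the constant terms. The prediction error is then $\sum_jb_j\Delta_{jj}/s$, which proves (a).

*Step 5: patterns.* By (4) and (A.10),

$$\frac1sU^T\hat DU=\mathrm{diag}(\Sigma b)+\hat\Delta,$$

$$\|\hat\Delta\|\le\Big\|\frac1N\sum_i(y_i-\bar y)\xi_i-\Sigma b\Big\|+\frac\alpha N\sum_i|y_i-\bar y|\Theta_i,$$

where $i$ indexes the training observations. By the fourth moment bounds, the right side has second moment $O(1/N+\alpha^2)$.

Let $u$ be the unit eigenvector of $U^T\hat DU/s$ with the rank specified in (b). The Davis–Kahan theorem [18, Cor. 1] bounds the sine of its angle to $e_j$ by $2\|\hat\Delta\|$ divided by the gap between $(\Sigma b)_j$ and the other entries. The corresponding pattern is $\bar C^{1/2}Uu$, which is proportional to

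$$Ae^T(I+S)^{-1}u=\pm e^{T_{jj}}a_j+O(\alpha+\|\hat\Delta\|).$$

The pattern distance is at most the squared sine of the angle, so $\mathrm{dist}(\hat a_j,a_j)\le c(\alpha^2+\|\hat\Delta\|^2)$. On the event $\hat X\notin\mathcal K$, we bound the distance by 1. Taking expectations and using $1/N\le\delta_N$ proves (b). ∎

### E. Proofs of Propositions 5 and 6

*Proposition 5.* Consider the $P$ largest of the $NP$ source powers in the training set. With probability

$$\pi_N=\prod_{r=0}^{P-1}\frac{(N-r)(P-1)}{NP-r},$$

they belong to different observations and none belongs to source 1. This event depends only on the vectors $\xi_i$.

On this event, collect the selected powers in a diagonal matrix $Q$, their centered targets in a diagonal matrix $Y$, and their perturbed patterns in the columns of $M$. Almost surely, $M$ is invertible and $Y$ has distinct entries. If $q$ is the smallest selected power, then as $s\to\infty$,

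$$\sum_iC_i=M(Q+o(q))M^T,\qquad\sum_i(y_i-\bar y)C_i=M(YQ+o(q))M^T .$$

The SPOC matrix therefore tends to $MYM^{-1}$, and its eigenvectors tend in direction to the columns of $M$. Each column has the form $a_l+\alpha AZ_ie_l$ with $l\ne1$. Its distance to $a_1$ is at least $\mathrm{dist}(a_l,a_1)-c\alpha\|Z_i\|$. The selection is independent of the $Z_i$, so Fatou's lemma proves the claim. ∎

*Proposition 6.* Suppose that a model $f$ of the form (3) is such a limit. Equation (A.1) with $n=P$, written in the variables $(\xi,Z)$, is preserved under $L^2$ limits in the sense of distributions. Since $f$ is smooth on positive definite matrices, (A.1) holds at every invertible $M$.

If $B\ne0$, choose an orthogonal matrix $O$ with $O^TBO=\mathrm{diag}(\omega)$ and $\omega_P\ne0$. Take $M=\bar C^{1/2}Oe^{D/2}$ with $D=-u\,\mathrm{diag}(1,\dots,P)$. In the notation of parts A and D,

$$\tilde f(MQ(t))=b_0+\sum_j\omega_j\,\Lambda\big(e^{D/2}Q(t)e^{-D/2}\big)_{jj}.$$

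As $u\to\infty$, the argument of $\Lambda$ equals $\mathrm{diag}(e^{t_{jj}})+O(e^{-u/2})$, uniformly for complex $t$ near zero. By the holomorphic bound in part D,

$$\tilde f(MQ(t))-\tilde f(M)=2\sum_j\omega_jt_{jj}+O(ue^{-u/2})$$

on a fixed complex neighborhood of zero. All derivatives at zero therefore converge. In the limit, (A.1) and (A.2) give $2c_{PP}\,\omega_P=0$, a contradiction. ∎
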